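# Decentralized Bandits Can Outperform an Equal Split of the Lai–Robbins Regret: The Exact Per-Agent Optimum over Arbitrary Directed Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract—** A network of $N$ agents faces a common set of arms. Each arm has the same mean for all agents, but its reward distribution may vary among them. For strongly connected graphs, Zhu and Liu obtained per-agent regret with leading term $\sum_k 8\log T/(l_{\max}\Delta_k)$, where $l_{\max}$ is the largest neighborhood size. We determine the optimal coefficient of $\log T$ in their model, on every directed graph. It is the value of a linear program, and it is attained by an algorithm that needs no identities, degrees, or network size. On strongly connected graphs it is smaller than the earlier coefficient by a factor of at least $16N/l_{\max}$. It can also be nearly $N$ times smaller than that of any algorithm whose agents sample each arm equally often. The remainder in our bound is of order $\sqrt{\log T}$ up to iterated logarithms, and this order cannot be improved.

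## I. Introduction

A single bandit player must pull each inferior arm a logarithmic number of times. The best coefficient is known, both for parametric rewards [3] and for bounded rewards [4], [5]. Cooperating agents can divide this work, and the usual target is to give each of $N$ agents a fraction $1/N$ of the single-player regret.

In the model of Zhu and Liu [1], one can do better than this target. The agents share reward means, but one agent may learn more from a pull of a given arm than another does. They should therefore specialize. This paper finds the best division of labor and shows that an anonymous network can learn it.

### A. Problem Formulation

Let $\mathbb G$ be a fixed directed graph on $[N]=\{1,\dots,N\}$ with a self-arc at every vertex. At each time $t=1,2,\dots$, every agent pulls one of $M$ arms and then broadcasts a message along its outgoing arcs. The agents have a common clock and private random numbers.

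A pull of arm $k$ by agent $i$ returns an independent draw from an unknown distribution $\nu_{i,k}$ on $[0,1]$, whose mean $\mu_k$ does not depend on $i$. Such an array of distributions is an *instance*. In the analysis we label an optimal arm as arm 1 and put $\Delta_k=\mu_1-\mu_k$. We assume some gap is positive and write $\Delta$ for the smallest positive gap. If $n_{i,k}(T)$ counts the pulls of arm $k$ by agent $i$ through time $T$, the regret of agent $i$ is
$$R_i(T)=\sum_k\Delta_k\,\mathbf E[n_{i,k}(T)].$$
An algorithm is *consistent* on $\mathbb G$ if $R_i(T)=o(T^a)$ for every agent, every instance, and every $a>0$.

A *source component* is a strongly connected component that no arc enters from outside. Every agent is reachable from one. If $\mathbb G$ is strongly connected, the only source component is $[N]$. We write $\mathrm{KL}$ for relative entropy and $\mathrm{kl}$ for its Bernoulli version.

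### B. Related Work

For strongly connected graphs, Theorem 1 of [1] gives
$$R_i(T)\le\sum_{k:\Delta_k>0}\Big(\frac{8(1+\epsilon)^2\log T}{l_{\max}\Delta_k}+\Gamma_{i,k}(\epsilon,\mathbb G)\Big),\tag{1}$$
where $l_{\max}\le N$. Its authors note that flooding unique identities would replace $l_{\max}$ by $N$. They leave open how to dispense with knowledge of out-neighbors and with strong connectivity. For undirected graphs, the extended paper [2] comes arbitrarily close to the coefficient $\frac{3}{2|\mathcal N_i|}\sum_k\Delta_k/\mathrm{kl}(\mu_k,\mu_1)$. The neighborhood size $|\mathcal N_i|$ can be replaced by $N$ when $N$ is known.

An $N$-fold gain, up to constants, is known for average regret [7], [8] and for individual regret [9], [10]. In particular, [10] obtains $O(\sum_k\log T/(N\Delta_k)+M^2+M\sqrt{\log T})$ on connected undirected graphs. For identical Bernoulli rewards, [11] and [12] attain the Lai–Robbins coefficient for the sum of the regrets. Directed networks with restricted arm sets are treated in [13]. None of these bounds benefits from differences among the agents' noise distributions.

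Two other lines of work are close to ours. In [14], a single learner chooses among data sources with arm-independent noise and competes with the best source up to logarithmic factors. In [15] and [16], exploration is divided fairly among groups with different arm sets, with [15] doing so through an optimization problem. That an observer of other learners can avoid exploration is shown in [17].

We use several known ideas. The first-order lower bound is a change of measure in the manner of [3], [4], [18]. The tests are betting martingales [19] based on the dual formula of [5]. The bids use exponential load balancing [20] with optimistic costs [21], and auctions are resolved by consensus as in [22].

### C. Contribution

We give one anonymous algorithm whose regret is optimal to first order on every directed graph and every instance. By varying private weights, it achieves every Pareto-optimal trade-off in which all agents of the source components have positive coefficients. Its messages contain $M$ real numbers, compared with $2M+2$ in [1], and it removes both restrictions left open there. We also prove that a remainder of order $\sqrt{\log T}$ is unavoidable. Unlike the algorithm of [1], ours is randomized, which is necessary (Remark 3).

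## II. Algorithm

### A. Technical Challenges

The algorithm of [1] keeps the agents' sample counts within a bounded distance of each other, which rules out specialization. Dropping this requirement raises three difficulties.

First, the agents must solve an allocation problem whose data are scattered over an unknown network. We use repeated auctions, which need only minima and maxima. Second, they must pool evidence from different distributions without counting it twice. Each agent therefore tests an arm at its own share of the required confidence level, so that the error probabilities multiply. Third, exploration costs must be learned from few samples. The agents bid optimistically, and an agent that underbids receives work and thereby corrects its estimate.

### B. Algorithm Design

**Epochs and slots:** For epoch $r=1,2,\dots$, set
$$\ell_r=\lceil e^{r^2}\rceil,\qquad h_r=(r+2)^2,\qquad g_r=h_r-h_{r-1}=2r+3,\qquad \varepsilon_r=\sqrt{h_r/\ell_r},$$
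and $U_r=\{1/h_r,2/h_r,\dots,(h_r-1)/h_r\}$. A *slot* consists of $\ell_r$ time steps. At each step of a *min-slot*, every agent broadcasts a vector in $\mathbb R^M$ and replaces it by the entrywise minimum over its in-neighbors. A *max-slot* is defined likewise.

**Local evidence function:** For $u\in[0,1]$, $\theta<1$, and a reward $v$, let
$$f_{u,\theta}(v)=\log\Big(1-u+u\,\frac{1-v}{1-\theta}\Big).$$
A large sum of these values is evidence that the mean is below $\theta$.

**Local state:** Agent $i$ has a fixed private weight $w_i\in(0,1]$, by default $w_i=1$. It keeps an *incumbent* arm $a_i$, a set $\mathcal A_i$ of arms rejected in the previous epoch, and a list $\mathcal D_{i,k}$ of stored rewards for each arm.

**Local price:** Given a threshold $\theta_i$, let $u_{i,k}\in U_r$ maximize the average of $f_{u,\theta_i}$ over $\mathcal D_{i,k}$. Let $\hat K_{i,k}$ be this maximum and $\hat\mu_{i,k}$ the mean of the list. With $(z)_+=\max\{z,0\}$, set
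$$\delta_{i,k}=\frac{4\log^{3/2}h_r}{\sqrt{|\mathcal D_{i,k}|}},\qquad \pi_{i,k}=\frac{(\theta_i-\hat\mu_{i,k}-\delta_{i,k})_+}{(\hat K_{i,k})_++\delta_{i,k}}.\tag{2}$$
The price $\pi_{i,k}$ estimates the regret paid per unit of evidence.

**Algorithm 1: Decentralized Exploration by Auction**

**Initialization:** The incumbent is arbitrary. The set $\mathcal A_i$ and all lists are empty.

**Iteration:** In epoch $r$, agent $i$ carries out four steps. It pulls its incumbent whenever no other arm is specified.

1. **Estimating:** Pull each arm $k$ once and append the reward to $\mathcal D_{i,k}$. Pull the incumbent for one slot, and let $\theta_i$ be the average reward in that slot minus $\varepsilon_r$. Compute (2).

2. **Bidding:** Set $L_i=0$ and repeat the following round $r^2$ times. Draw independent uniform $\xi_{i,k}\in[0,1]$ and form the bids
$$\beta_{i,k}=(w_i\pi_{i,k}+\xi_{i,k}/r)\,e^{L_i/r}.$$
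Run a min-slot on the bids, then a max-slot on the result. Agent $i$ *wins* arm $k$ if both outputs equal $\beta_{i,k}$ in coordinate $k$. For each arm won, add $w_i\pi_{i,k}$ to $L_i$. After the last round, let $x_{i,k}$ be the fraction of rounds in which $i$ won $k$.

3. **Testing:** One slot is reserved for each arm $k$. Set the score $s_{i,k}=-1$. Let $\lambda=g_r$ if $k\in\mathcal A_i$, and $\lambda=h_r$ otherwise. If $x_{i,k}>0$, pull $k$ repeatedly, obtaining $X_1,X_2,\dots$ with running means $\bar X_n$. Stop at the first $n\le\ell_r$ such that
$$\text{(a)}\ \ \sum_{m=1}^nf_{u_{i,k},\theta_i}(X_m)\ge x_{i,k}\lambda\qquad\text{or}\qquad\text{(b)}\ \ \bar X_n+\sqrt{h_r/n}<\theta_i.$$
If there is no such $n$, set $s_{i,k}=\bar X_{\ell_r}$. Let $\tau_{i,k}$ be the number of test pulls, and append the first $\min\{\tau_{i,k},r\}$ test rewards to $\mathcal D_{i,k}$.

4. **Updating:** Run a max-slot on the scores. Let $\mathcal A_i$ be the set of arms whose resulting score is $-1$, and let $a_i$ be an arm with the largest resulting score.

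Epoch $r$ lasts $M+(M+2+2r^2)\ell_r$ steps for every agent. The horizon is not used.

### C. Main Results

For a suboptimal arm $k$, define
$$K_{i,k}=\inf\{\mathrm{KL}(\nu_{i,k},\nu'):\ \nu'\text{ on }[0,1]\text{ has mean}>\mu_1\},\qquad p_{i,k}=\Delta_k/K_{i,k}.$$
Put $p_{i,k}=0$ if $k$ is optimal or $\mu_1=1$. Data processing and Pinsker's inequality give
$$K_{i,k}\ge\mathrm{kl}(\mu_k,\mu_1)\ge2\Delta_k^2.\tag{3}$$
An *allocation* on a source component $S$ is an array $x_{j,k}\ge0$ with $\sum_{j\in S}x_{j,k}=1$ for every $k$. Define
$$C_S=\min_{\text{allocations }x}\ \max_{j\in S}\ w_j\sum_kx_{j,k}\,p_{j,k}.\tag{4}$$
Let $b=1/(1-\mu_1)$ if $\mu_1<1$, and $b=1$ otherwise. Put $\kappa=Mb/\Delta$.

**Theorem 1:** There is a universal constant $c$ with the following property. Let $\mathbb G$ be any directed graph, and let all agents run Algorithm 1. For every instance, every agent $i$ in a source component $S$, and every $T\ge3$,
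$$w_iR_i(T)\le C_S\log T+c\kappa^c\Big(\sqrt{\log T}\,(\log\log T)^{3/2}+N^2\Big).\tag{5}$$
If $i$ lies in no source component, then $R_i(T)$ is at most the second term alone.

**Corollary 1:** If $\mathbb G$ is strongly connected and all weights equal 1, every agent satisfies
$$\lim_{T\to\infty}\frac{R_i(T)}{\log T}=C_{[N]}\le\sum_{k:\Delta_k>0}\frac{\Delta_k}{\sum_jK_{j,k}}\le\sum_{k:\Delta_k>0}\frac{\Delta_k}{N\,\mathrm{kl}(\mu_k,\mu_1)}\le\sum_{k:\Delta_k>0}\frac1{2N\Delta_k}.\tag{6}$$

**Remark 1:** Even the last expression in (6) improves the coefficient in (1) by the factor $16N/l_{\max}$. The remainder in (5) involves no spectral quantity of the graph. It does grow polynomially with $\kappa$, so we claim no improvement over [1] or [10] at short horizons. □

**Lower Bound:** The next theorem applies even to algorithms with identities, unlimited messages, and full knowledge of the graph.

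**Theorem 2:** Let $\mu_1<1$ and let $S$ be a source component. Every consistent algorithm satisfies, for each suboptimal $k$,
$$\sum_{j\in S}K_{j,k}\,\mathbf E[n_{j,k}(T)]\ge(1-o(1))\log T.\tag{7}$$
Consequently, $\max_{i\in S}w_iR_i(T)\ge(1-o(1))\,C_S\log T$.

**Corollary 2:** Under Algorithm 1, $R_i(T)/\log T\to C_S/w_i$ for every $i\in S$. Moreover, fix an instance and positive numbers $\rho_1,\dots,\rho_N$. Some consistent algorithm has $\limsup R_i(T)/\log T\le\rho_i$ for all $i$ if and only if every source component has an allocation with $\sum_kx_{i,k}p_{i,k}\le\rho_i$ for all its members. In that case Algorithm 1 does so with $w_i=(\min_j\rho_j)/\rho_i$.

**Remark 2:** By (7), a consistent algorithm that keeps all $|n_{i,k}-n_{j,k}|$ bounded cannot beat the first sum in (6). This sum can be far from optimal. Take $M=N+1$, $\mu_1=1/2$, and all other means $1/2-\Delta$. Let agent $i$ observe arm $i+1$ without noise, and let all other rewards be Bernoulli. Lemma 3 below gives $K_{i,i+1}=\log(1+2\Delta)$. As $\Delta\to0$, we get $C_{[N]}\le1/2+o(1)$. The first sum in (6) tends to $N/2$, and the second grows like $1/(2\Delta)$. □

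The factor $\sqrt{\log T}$ in (5) is also necessary.

**Theorem 3:** Let $N=2$ and $M=3$, with a complete graph and unit weights. There is no algorithm, constant $c$, and function $\psi(T)=o(\sqrt{\log T})$ such that
$$R_i(T)\le C_{[2]}\log T+c\kappa^c\psi(T)$$
for both agents, all instances, and all $T\ge3$.

**Remark 3:** A symmetry argument in the style of [23] shows that randomization is needed. Run a deterministic anonymous algorithm on a directed $N$-cycle, $N\ge3$, with noiseless rewards. By induction on time, every agent has the history it would have on the 3-cycle. If the algorithm is consistent there, Theorem 2 forces a coefficient of at least $\frac13\sum_kp_{i,k}$. The optimum is $\frac1N\sum_kp_{i,k}$. Note that $l_{\max}=3$ on these graphs. □

## III. Analysis

Through Section III-E, $O(\cdot)$ hides only factors $c\kappa^c$ with $c$ universal. We omit the epoch index when it is clear.

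### A. Properties of Constants

Let $r_0$ be the least positive integer with $e^{r_0^2}\ge N(12/\Delta)^4$.

**Lemma 1:** If $r\ge r_0$, then $\ell_r\ge N$ and $\varepsilon_r<3e^{-r^2/4}\le\Delta/4$. Moreover, $e^{h_{r_0}}=O(N^2)$, and the first $r_0$ epochs last $O(N^2)$ steps.

*Proof:* We have $\varepsilon_r\le(r+2)e^{-r^2/2}<3e^{-r^2/4}$, which gives the first claims. Since $h_r\le2(r-1)^2+18$, minimality of $r_0$ gives $e^{h_{r_0}}\le e^{18}N^2(12/\Delta)^8$. The first $r_0$ epochs last $O(r_0^3\ell_{r_0})=O(e^{h_{r_0}})$ steps. ■

### B. Preliminary Results

**Lemma 2** (standard; see [24], [25]):

- *Hoeffding.* If $Z$ lies in an interval of length $D$, then $\log\mathbf Ee^{\eta Z}\le\eta\mathbf EZ+\eta^2D^2/8$. The average of $n$ independent copies differs from $\mathbf EZ$ by more than $z$ with probability at most $2e^{-2nz^2/D^2}$.
- *Ville.* A nonnegative supermartingale started at 1 ever reaches $e^z$ with probability at most $e^{-z}$.
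- *Wald.* For bounded i.i.d. $Z_m$ and a bounded stopping time $\tau$, we have $\mathbf E\sum_{m\le\tau}Z_m=\mathbf E\tau\,\mathbf EZ_1$.

Write $F_{i,k}(u,\theta)=\int f_{u,\theta}\,d\nu_{i,k}$.

**Lemma 3** ([5]; see also [6]): If $\mu_k<\mu_1<1$, then $K_{i,k}=\max_{u\in[0,1]}F_{i,k}(u,\mu_1)$.

**Lemma 4** ([24, Theorem 14.2 and Lemma 15.1]): Let $\mathbf P,\mathbf P'$ be the laws of the history of a source component $S$ through time $T$ under instances $\nu,\nu'$. For every event $E$,
$$\mathbf P(E^c)+\mathbf P'(E)\ge\tfrac12\exp\Big(-\sum_{j\in S}\sum_k\mathbf E[n_{j,k}(T)]\,\mathrm{KL}(\nu_{j,k},\nu'_{j,k})\Big).$$

The cited results apply because $S$ receives nothing from outside. It can thus be viewed as a single learner whose arms are the pairs $(j,k)$.

We also need three elementary bounds. For $\theta\le\mu_1<1$ and $0\le u<1$,
$$\log(1-u)\le f_{u,\theta}\le\log b,\qquad0\le f_{u,\mu_1}-f_{u,\theta}\le b(\mu_1-\theta),\qquad\partial_uf_{u,\mu_1}\le b.\tag{8}$$
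The argument of the logarithm lies in $[1-u,b]$, which gives the first. Raising $\theta$ to $\mu_1$ multiplies that argument by a factor in $[1,1+b(\mu_1-\theta)]$, which gives the second. With $y=b(1-v)$, the derivative is $(y-1)/(1+u(y-1))\le(y-1)_+\le b$.

### C. Simple Update Properties

**Lemma 5 (Load Balancing):** Let $r\ge r_0$. Almost surely, the shares $x_{j,k}$ form an allocation on each source component and vanish elsewhere. If $\pi_{j,k}\le p_{j,k}$ for all $k$ and all $j$ in a source component $S$, then every $i\in S$ satisfies
$$w_i\sum_kx_{i,k}\pi_{i,k}\le C_S+O\big(\log(2N)/r\big).$$

*Proof:* Since $\ell_r\ge N$, a min-slot or max-slot gives each agent the extremum over all agents that can reach it. The bids in a round are almost surely distinct. In a source component, both outputs equal the lowest bid of that component, so each arm has exactly one winner there.

An agent in no source component is reachable from some source component $S'$. If its first output equals its own bid, that bid is strictly below the minimum over $S'$. Its second output is at least that minimum. Hence it never wins.

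Now fix a round. Let $y_j=e^{L_j/r}/\sum_{j'\in S}e^{L_{j'}/r}$, and let $z_j$ be the increment of $L_j$. By (3), $0\le z_j\le D:=M/(2\Delta)$. The winner $j_k$ of arm $k$ has the lowest bid, so
$$y_{j_k}w_{j_k}\pi_{j_k,k}\le y_j(w_jp_{j,k}+1/r)\qquad\text{for all }j\in S.$$
Average over $j$ with an optimal allocation in (4), and sum over $k$. This gives $\sum_jy_jz_j\le C_S+M/r$.

By Hoeffding's bound, the potential $\Phi=r\log\sum_{j\in S}e^{L_j/r}$ therefore increases by
$$r\log\sum_jy_je^{z_j/r}\le C_S+\frac{M+D^2/8}{r}.$$
It starts at $r\log|S|$. After $r^2$ rounds it is at least $L_i=r^2w_i\sum_kx_{i,k}\pi_{i,k}$. Dividing by $r^2$ proves the claim. ■

**Lemma 6 (List Growth):** Fix $i,k$, and let $d_r$ be the length of $\mathcal D_{i,k}$ when (2) is computed in epoch $r$. Then $r\le d_r\le r^2$. If $\theta_i\le\mu_1<1$ in epoch $r$, then
$$r\,x_{i,k}/\sqrt{d_r}\le3b\big(\sqrt{d_{r+1}}-\sqrt{d_r}\big).$$

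*Proof:* We have $d_1=1$ and $d_{r+1}=d_r+1+\min\{\tau_{i,k},r\}$. This gives the first claim and $d_{r+1}\le3d_r$.

Suppose $x_{i,k}>0$. If rule (a) stops the test, (8) gives $\tau_{i,k}\log b\ge x_{i,k}g_r$. If rule (b) stops it, then $\tau_{i,k}>h_r$. Otherwise $\tau_{i,k}=\ell_r$. In every case $d_{r+1}-d_r\ge rx_{i,k}/b$. The result follows from $\sqrt{d_{r+1}}+\sqrt{d_r}\le3\sqrt{d_r}$. ■

### D. Key Lemmas

Fix a source component $S$. For $r\ge r_0$, its members end epoch $r$ with a common rejected set, denoted $\mathcal A(r)$. Let $\mathcal H_r$ be the history up to the end of Step 2 of epoch $r$.

For each epoch, agent, and arm, draw in advance two independent sequences of $\ell_r$ rewards. One serves the incumbent slot of Step 1 and the other serves Step 3. This does not change the law of the process, and the Step 3 sequences are independent of $\mathcal H_r$.

Let $\mathcal C_r$ be the event that, for all agents and all arms $k$, the average of the first sequence is within $\varepsilon_r$ of $\mu_k$, and the second satisfies $|\bar X_n-\mu_k|\le\sqrt{h_r/n}$ for all $n\le\ell_r$. By Hoeffding's inequality,
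$$\mathbf P(\mathcal C_r^c)\le2NM(\ell_r+1)e^{-2h_r}\le2NMe^{-h_r}.\tag{9}$$
Let $\mathcal B_r$ be the event that $\mathcal C_r$ holds and every agent reachable from $S$ starts epoch $r$ with an optimal incumbent.

**Lemma 7 (Decision Reliability):** For $r>r_0$, we have $\mathbf P(\mathcal B_r^c)=O(N^2re^{-(r+1)^2})$. On $\mathcal B_r$, every $j\in S$ and every suboptimal $k$ satisfy
$$\mu_1-2\varepsilon_r\le\theta_j\le\mu_1,\qquad\tau_{j,k}\le16h_r/\Delta^2+1,\qquad k\in\mathcal A(r).$$

*Proof:* Put $q_r=\mathbf P(1\in\mathcal A(r))$ and let $r>r_0$. On $\mathcal C_r$, all thresholds are at most $\mu_1$, so rule (b) never holds for arm 1. On this event, $1\in\mathcal A(r)$ requires every $j\in S$ with $x_{j,1}>0$ to meet rule (a).

Condition on $\mathcal H_r$, and suppose all thresholds in $S$ are at most $\mu_1$. For a reward $X$ of arm 1 and $\theta\le\mu_1$,
$$\mathbf Ee^{f_{u,\theta}(X)}=1-u+u\,\frac{1-\mu_1}{1-\theta}\le1.$$
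By Ville's inequality, agent $j$ meets rule (a) with probability at most $e^{-x_{j,1}\lambda}$. The tests are conditionally independent, $\lambda$ is common to $S$, and the shares sum to one. Hence all of them meet rule (a) with probability at most $e^{-\lambda}$. Distinguishing the two values of $\lambda$ gives
$$q_r\le\mathbf P(\mathcal C_r^c)+q_{r-1}e^{-g_r}+e^{-h_r}.$$
Multiply by $e^{h_r}$ and iterate, using (9) and Lemma 1. For all $r\ge r_0$,
$$e^{h_r}q_r\le e^{h_{r_0}}+3NMr=O(N^2r).$$

Suppose that $\mathcal C_{r-1}$ holds and $1\notin\mathcal A(r-1)$. Every agent reachable from $S$ then receives a score of at least $\mu_1-\varepsilon_{r-1}$ for arm 1. Every suboptimal arm has score at most $\mu_1-\Delta+\varepsilon_{r-1}$, which is smaller. Thus
$$\mathbf P(\mathcal B_r^c)\le\mathbf P(\mathcal C_r^c)+\mathbf P(\mathcal C_{r-1}^c)+q_{r-1},$$
which proves the first claim.

On $\mathcal B_r$, the bounds on $\theta_j$ are immediate. For suboptimal $k$ and $16h_r/\Delta^2<n\le\ell_r$,
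$$\bar X_n+\sqrt{h_r/n}<\mu_k+\Delta/2\le\theta_j.$$
Such $n$ exist because $\varepsilon_r<\Delta/4$. Every test of $k$ in $S$ therefore stops within the stated time and leaves the score $-1$. ■

When $\mu_1<1$, choose $r_1=O(1)$ such that, for all $r\ge r_1$,
$$b/h_r+4b\varepsilon_r\le1/r,\qquad8\log^{3/2}(h_r)/\sqrt r\le\Delta^2.\tag{10}$$
Put $r_2=\max\{r_0+2,r_1\}$. By Lemma 1, $r_2^3=O(N^2)$.

**Lemma 8 (Price Confidence):** Let $\mu_1<1$ and $r\ge r_2$. There is an $\mathcal H_r$-measurable event $\mathcal G_r$, with $\mathbf P(\mathcal G_r^c)=O(N^2r^{-5})$, on which the following hold for all $j\in S$. First, $\theta_j\le\mu_1$, and $\pi_{j,k}\le p_{j,k}$ for all $k$. Second, for suboptimal $k$,
$$\Delta_k\,\mathbf E[\tau_{j,k}\mid\mathcal H_r]\le g_rx_{j,k}\pi_{j,k}+O(1+r\,x_{j,k}\delta_{j,k}).\tag{11}$$

*Proof:* Let $\mathcal G_r$ be the event that:

- (i) $\mu_1-2\varepsilon_r\le\theta_j\le\mu_1$ for all $j\in S$;
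- (ii) every suboptimal arm lies in $\mathcal A(r-1)$;
- (iii) for all $j\in S$ and all $k$, the list averages in Step 1 of the identity function and of each $f_{u,\mu_1}$, $u\in U_r$, are within $\frac34\delta_{j,k}$ of their expectations under $\nu_{j,k}$.

Conditions (i) and (ii) hold on $\mathcal B_{r-1}\cap\mathcal B_r$. Whether a reward is stored is determined before it is seen, so the successive entries of $\mathcal D_{j,k}$ are i.i.d. with law $\nu_{j,k}$. By (8) and (10), the $h_r$ functions in (iii) take values in $[-\log h_r,\log h_r]$. For one function and one fixed list length, Hoeffding's inequality bounds the failure probability by $2h_r^{-9/2}$. A union bound over agents, arms, functions, and lengths up to $r^2$ gives $2NMr^{-5}$. Together with Lemma 7, this bounds $\mathbf P(\mathcal G_r^c)$.

Work on $\mathcal G_r$ and drop the indices $j,k$, writing $\hat u=u_{j,k}$. Lemma 6 and (10) give
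$$b/h_r+4b\varepsilon_r\le\delta/4,\qquad2\delta\le\Delta^2.$$
Hence $|\theta-\hat\mu-\Delta_k|\le\delta$. In particular, $\pi=0$ for optimal arms.

Let $k$ be suboptimal, and let $u^*$ attain the maximum in Lemma 3. Since $F(0,\mu_1)=0$, (8) gives $u^*\ge K/b\ge2\Delta^2/b\ge1/h_r$. Rounding $u^*$ down to $U_r$ and using (8) again,
$$K-b/h_r\le\max_{u\in U_r}F(u,\mu_1)\le K.$$
Replacing $\mu_1$ by $\theta$ changes each $f_{u,\mu_1}$ by at most $2b\varepsilon_r$. Condition (iii) now yields
$$|\hat K-K|\le\delta,\qquad F(\hat u,\theta)\ge\hat K-\tfrac34\delta-4b\varepsilon_r\ge K-2\delta\ge\Delta^2.$$
Substituting in (2),
$$\frac{\Delta_k-2\delta}{K+2\delta}\le\pi\le\frac{\Delta_k}K,\qquad\text{and so}\qquad\frac{\Delta_k}{F(\hat u,\theta)}\le\frac{\Delta_k}{K-2\delta}\le\pi+\frac{3\delta}{\Delta^4}.$$

By (ii), the test has target $xg_r$. By (8), the sum in rule (a) is at most $xg_r+\log b$ when the test ends. Wald's identity gives
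$$F(\hat u,\theta)\,\mathbf E[\tau\mid\mathcal H_r]\le xg_r+\log b,$$
and (11) follows. ■

### E. Proof of Main Theorem

*Proof of Theorem 1:* Fix an agent $i$ and a source component $S$ from which it is reachable. Let time $T$ lie in epoch $J$. Then $T\ge e^{(J-1)^2}$, so
$$J\le1+\sqrt{\log T},\qquad h_J\le\log T+6\sqrt{\log T}+9.\tag{12}$$
We bound the regret through the end of epoch $J$.

The first $r_0$ epochs cost $O(N^2)$. By Lemma 7, the later epochs in which $\mathcal B_r$ fails have total expected cost at most
$$\sum_{r>r_0}O(r^2\ell_r)\,\mathbf P(\mathcal B_r^c)=O\Big(N^2\sum_rr^3e^{-2r}\Big)=O(N^2).$$
On $\mathcal B_r$ the incumbent is optimal, so the epoch costs at most $M+Q_r$, where $Q_r=\sum_k\Delta_k\tau_{i,k}$. If $i$ lies in no source component, then $Q_r=0$ by Lemma 5. Its regret is then $O(J+N^2)$, as required.

Let $i\in S$, and suppose first that $\mu_1<1$. Lemma 7 gives $Q_r=O(r^2)$ on $\mathcal B_r$. The epochs $r<r_2$ thus add $O(r_2^3)=O(N^2)$. The epochs in which $\mathcal B_r$ holds but $\mathcal G_r$ fails add $O(N^2\sum_rr^{-3})=O(N^2)$. Therefore
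$$R_i(T)\le\sum_{r=r_2}^J\mathbf E[Q_r\mathbb 1_{\mathcal G_r}]+O(J+N^2).\tag{13}$$
On $\mathcal G_r$, Lemmas 5 and 8 and $w_i\le1$ give
$$w_i\,\mathbf E[Q_r\mid\mathcal H_r]\le g_rC_S+O\Big(\log(2N)+\sum_kr\,x_{i,k}\delta_{i,k}\Big).$$
For each $k$, Lemma 6 gives, on every sample path,
$$\sum_{r=r_2}^J\mathbb 1_{\mathcal G_r}\,r\,x_{i,k}\delta_{i,k}\le12b\log^{3/2}(h_J)\sum_{r=1}^J\big(\sqrt{d_{r+1}}-\sqrt{d_r}\big)\le12b(J+1)\log^{3/2}h_J.$$
Also $\sum_{r\le J}g_r\le h_J$ and $J\log(2N)\le J\log J+2N$. Hence
$$w_iR_i(T)\le C_Sh_J+O(J\log^{3/2}h_J+N^2).$$
Since $C_S\le M/(2\Delta)$, (12) yields (5).

Finally, suppose $\mu_1=1$, so that $C_S=0$. Put $\gamma_r=\log(1/\varepsilon_r)\ge r^2/4-\log3$. Choose $r_1=O(1)$ such that $\gamma_r\ge r^2/8$ and $\Delta\gamma_r\ge2\log h_r$ for all $r\ge r_1$. Define $r_2$ as before, and let $\mathcal G_r$ be the event that $i$ starts epoch $r$ with an optimal incumbent. Then $\mathcal B_r\subseteq\mathcal G_r$, so (13) still holds.

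On $\mathcal G_r$ we have $\theta_i=1-\varepsilon_r$. For $u\in U_r$, concavity in $v$ gives
$$(1-v)\gamma_r-\log h_r\le f_{u,\theta_i}(v)\le\gamma_r.$$
The increments in a test of a suboptimal arm $k$ thus have mean at least $\Delta_k\gamma_r/2$. Wald's identity gives
$$\Delta_k\mathbf E[\tau_{i,k}\mid\mathcal H_r]\le2(h_r+\gamma_r)/\gamma_r=O(1).$$
By (13), $R_i(T)=O(J+N^2)$. ■

### F. Proofs of Lower Bounds and Corollaries

*Proof of Theorem 2:* Fix a suboptimal $k$ and $\epsilon>0$. For each agent $j$, choose $\nu'_{j,k}$ with mean above $\mu_1$ and $\mathrm{KL}(\nu_{j,k},\nu'_{j,k})\le(1+\epsilon)K_{j,k}$. Let $\mu'>\mu_1$ be the smallest of these means. Mix each $\nu'_{j,k}$ with $\nu_{j,k}$ so that its mean becomes exactly $\mu'$. By convexity, the divergence does not increase. Leaving the other arms unchanged gives a valid instance in which $k$ is the only optimal arm.

Fix $i\in S$ and let $E=\{n_{i,k}(T)\le T/2\}$. By consistency and Markov's inequality, $\mathbf P(E^c)+\mathbf P'(E)=o(T^{a-1})$ for every $a>0$. Lemma 4 gives (7), since $a$ and $\epsilon$ are arbitrary.

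For large $T$, define an allocation by
$$x_{i,k}(T)=\frac{K_{i,k}\mathbf E[n_{i,k}(T)]}{\sum_{j\in S}K_{j,k}\mathbf E[n_{j,k}(T)]}$$
for suboptimal $k$, and arbitrarily for optimal $k$. By (7),
$$R_i(T)\ge(1-o(1))\log T\sum_kx_{i,k}(T)\,p_{i,k},\qquad i\in S.\tag{14}$$
The last claim now follows from (4). ■

*Proof of Corollary 2:* The case $\mu_1=1$ follows from Theorem 1, so let $\mu_1<1$. Suppose $w_jR_j(T)/\log T$ converges along a subsequence to a value below $C_S$. By Theorem 1 and (14), a limit point of $x(T)$ along it has all weighted loads at most $C_S$, with strict inequality at $j$. Transfer a small fraction of every share to $j$. All weighted loads then fall below $C_S$, contradicting (4). This proves the limit.

For the second claim, necessity follows by taking a limit point in (14). For sufficiency, the stated weights give $C_S\le\min_j\rho_j$, and Theorem 1 applies. ■

*Proof of Corollary 1:* The limit comes from Corollary 2. The allocation $x_{i,k}=K_{i,k}/\sum_jK_{j,k}$ gives the first inequality, and (3) gives the others. If $\mu_1=1$, every expression but the last is zero. ■

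*Proof of Theorem 3:* Suppose such an algorithm exists. In this proof, $O(\cdot)$ hides constants independent of $T$. We construct two instances that call for opposite divisions of labor but cannot be reliably distinguished.

Take $T$ large and $s=1/\sqrt{\log T}$. Let $\nu_\pm$ put masses $\frac13\mp s$, $\frac13\pm2s$, $\frac13\mp s$ on $0,\frac14,\frac12$. Both laws have mean $\frac14$. Arm 1 always pays $\frac12$. In instance $I_+$, the agent–arm pairs $(1,2),(2,3)$ have law $\nu_+$, and the pairs $(1,3),(2,2)$ have law $\nu_-$. Instance $I_-$ exchanges the two laws. Let $V$ count the pulls of the first two pairs through time $T$, and $W$ those of the other two.

On $[0,\frac12]$, the function $f_{u,1/2}$ is nondecreasing in $u$. By Lemma 3, the two laws therefore have
$$K_\pm=\int\log(2-2v)\,d\nu_\pm(v)=\tfrac13\log3\pm s\log\tfrac98.$$
Assigning each arm to the agent that sees $\nu_+$ shows $C_{[2]}\le1/(4K_+)$. Since $\kappa=24$, the assumed bound gives
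$$K_+\,\mathbf E_+[V+W]\le2\log T+o(\sqrt{\log T}).\tag{15}$$

For $k\in\{2,3\}$ and $m\in[\frac12+\frac1{\log T},\frac34]$, form an instance $I_{k,m}$ from $I_+$ as follows. Replace each law $\nu$ of arm $k$ by the law $\nu'$ with
$$\nu'(v)=\nu(v)\,\frac{1-m}{1-v},\qquad v\in\{0,\tfrac14,\tfrac12\},$$
and with the remaining mass at 1. This law has mean $m$. The new instance has smallest gap at least $1/\log T$ and $\kappa=O(\log T)$, so the regret on it is at most $(\log T)^{O(1)}$. For $E_k=\{n_{1,k}(T)\le T/2\}$, Markov's inequality gives
$$\mathbf P_+(E_k^c)+\mathbf P_{k,m}(E_k)\le(\log T)^{O(1)}/T.\tag{16}$$

First take $m=\frac12+\frac1{\log T}$. Then
$$\mathrm{KL}(\nu_\pm,\nu'_\pm)=K_\pm-\log(2-2m)=K_\pm+O(1/\log T).$$
Apply Lemma 4 to (16), sum over $k=2,3$, and use $\mathbf E_+[V+W]=O(\log T)$. This gives
$$K_+\mathbf E_+V+K_-\mathbf E_+W\ge2\log T-O(\log\log T).$$
Subtracting from (15) gives $s\,\mathbf E_+W=o(\sqrt{\log T})$, that is, $\mathbf E_+W=o(\log T)$.

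Next take $k=2$ and $m=\frac34$, so that $\nu\le4\nu'$ pointwise. Changing measure and using (16),
$$\mathbf P_+\big(V+W\le\tfrac12\log T\big)\le4^{\frac12\log T}\,\mathbf P_{2,3/4}(E_2)\le T^{\log2-1}(\log T)^{O(1)}\to0.$$
Markov's inequality gives $\mathbf P_+(W\ge\frac14\log T)\to0$. Hence $\mathbf P_+(V\le W)\to0$. The same argument for $I_-$ gives $\mathbf P_-(V>W)\to0$.

However, both divergences between $\nu_+$ and $\nu_-$ are $O(s^2)$, and $s^2\,\mathbf E_+[V+W]=O(1)$. By Lemma 4, $\mathbf P_+(V\le W)+\mathbf P_-(V>W)$ stays bounded away from zero. This is a contradiction. ■

## IV. Conclusion

When agents share reward means but not reward distributions, the optimal per-agent regret coefficient is the value of the load-balancing program (4). An anonymous network attains it on every directed graph by broadcasting minima and maxima. Learning who should explore which arm costs an additional term of order $\sqrt{\log T}$ in the worst case, up to iterated logarithms.

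Three questions remain open. The upper and lower bounds on this remainder differ by a factor $(\log\log T)^{3/2}$. The dependence of (5) on $\kappa$ and $N$ has not been optimized. Finally, the analysis assumes honest agents and exact real-valued messages, as does [1], and it would be useful to relax both assumptions.
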